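# Horizon-Free Policy Improvement for Exact Token-Level Trust Region Updates with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region bounds for large language models (LLMs) subtract a penalty that grows with the response length $T$. They therefore say nothing at the per-token radii used by PPO and DPPO. We prove improvement bounds that depend on neither $T$ nor the vocabulary. They require that the expected clipped or masked objective is maximized exactly over tabular policies, and that a gap separates the mean rewards of correct and incorrect responses.

Let $z\in(0,1)$ be the return rescaled to this gap. For an error-free verifier, $z$ is the pass rate. One round of ratio clipping raises $z$ to at least $\min\{1-(1-z)^{1+\epsilon_{\rm high}},\,z^{1-\epsilon_{\rm low}}\}$. One round of DPPO raises it to at least $z^\gamma$, where $\gamma<0.577$ for the binary Total Variation mask of radius $0.2$. The first function and the exponent $\gamma$ are both optimal.

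In the same setting we prove a zero–one law for worst-case training-inference mismatch. The sign of a one-token margin decides whether the return never decreases at any horizon, or whether $z$ can fall from nearly one to nearly zero in a single round. This yields exact mismatch tolerances. Finally, a starting return just below the verifier's largest false-positive rate can force $T-1$ rounds, so the condition $z>0$ cannot be dropped.

## 1 Introduction

Reinforcement learning (RL) for LLMs restrains its updates one token at a time. PPO and GRPO clip the probability ratio of the sampled token (Schulman et al., 2017; Shao et al., 2024). DPPO (Qi et al., 2026a) masks the token according to a binary Total Variation (TV) or KL divergence. Its authors report faster learning and better resistance to mismatch between the training and inference engines.

The theory behind these methods does not reach the regime in which they run. The bound of Qi et al. (2026a) subtracts $2T(T-1)\delta^2$ from the surrogate gain, where $\delta$ bounds the token-level TV divergence. At $T=16384$ and $\delta=0.2$, this penalty exceeds $2\times10^7$ for rewards in $[0,1]$. Their second bound and other refinements (Li et al., 2025; Mao et al., 2026) are smaller, but still grow with $T$ at a fixed radius. There is a basic obstacle: a fixed change to every token distribution can make the old and new response distributions almost disjoint.

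We show that improvement does not require these distributions to be close. Instead of estimating the error of the surrogate, we use an order property of its maximizer, which moves probability toward better tokens at every prefix. With a verifier, a value strictly inside the reward gap must leave the gap before the response ends. The tokens along the way must therefore differ in value, and the update gains from these differences however thinly they are spread.

All results concern exact maximization of the expected objective over tabular policies, on tasks with a reward gap. We make three contributions.

- **Horizon-Free Improvement.** An inequality for a single token distribution implies an improvement bound at every horizon (Section 3). This gives the optimal bound for ratio clipping and the optimal exponent for DPPO (Section 4).
- **Stability.** We determine exactly when training survives worst-case mismatch (Section 5). Binary-TV DPPO tolerates the deletion of probability mass $\delta$ at every prefix, whereas ratio clipping tolerates none. Anchoring the trust region at the rollout policy doubles the tolerance to logit errors.
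- **Efficiency.** From a small positive score $z_0$, DPPO reaches $1/2$ in $O(\log\log(1/z_0))$ rounds. With a noisy verifier, ratio clipping needs $\Theta(\log(1/z_0))$ rounds in the worst case. From a slightly negative score, every trust region in our class can need $T-1$ rounds (Section 6).

## 2 Background

### 2.1 Tasks with Verifiable Rewards

We fix one prompt. A *task* is a finite tree of prefixes of depth at most $T$ over a vocabulary $\mathcal A$. Its leaves are the responses. A response $y$ receives a possibly random reward $R\in[0,1]$ with mean $\bar R(y)$.

For a policy $\mu$, let $V^\mu(s)$ be the expected reward from prefix $s$, and let $Q^\mu(s,a)=V^\mu(sa)$. The return $\mathcal J(\mu)$ is the value of the empty prefix. A *two-token task* offers two tokens at each prefix.

**Assumption (Reward Gap).** There are $\nu_0<\nu_1$ such that every response has either $\bar R(y)\le\nu_0$ (incorrect) or $\bar R(y)\ge\nu_1$ (correct).

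We assume this throughout and define the *score*
$$
z(\mu)=\frac{\mathcal J(\mu)-\nu_0}{\nu_1-\nu_0}.
$$
The assumption permits response-dependent verifier errors. It also permits length penalties and format rewards that leave a gap.

For $0\le\nu<1/2$, a verifier is *$\nu$-noisy* if $R\in\{0,1\}$ and the assumption holds with $\nu_0=\nu$ and $\nu_1=1-\nu$. It is *uniformly $\nu$-noisy* if every mean reward equals $\nu$ or $1-\nu$. In that case $z$ is the probability of a correct response.

### 2.2 Sampled-Token Trust Regions

A *trust region* is a closed convex set $K\subset[0,1]^2$ that contains the diagonal and a neighborhood of $(1/2,1/2)$. It allows a token of old probability $p$ to take the new probabilities
$$
[l(p),u(p)]=\{q:(p,q)\in K\}.
$$
Its *profile* is
$$
U(p)=\min\{u(p),\,1-l(1-p)\}\quad(p>0),\qquad U(0)=0 .
$$
For $0<p<1$, this is the highest probability the token can reach when there is one other token. We write $\alpha=\lim_{p\downarrow0}U(p)$. The three main examples are as follows, where $\mathrm{kl}$ is the KL divergence between Bernoulli distributions.

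| Trust region | Condition | $U(p)$ for $p>0$ | $\alpha$ |
|---|---|---|---|
| Ratio clip | $(1-\epsilon_{\rm low})p\le q\le(1+\epsilon_{\rm high})p$ | $\min\{(1+\epsilon_{\rm high})p,\ 1-(1-\epsilon_{\rm low})(1-p)\}$ | $0$ |
| Binary TV | $\lvert p-q\rvert\le\delta$ | $\min\{1,p+\delta\}$ | $\delta$ |
| Binary KL | $\mathrm{kl}(p\Vert q)\le\delta$ | $u(p)$ | $1-e^{-\delta}$ |

Here $\epsilon_{\rm high}>0$ and $\epsilon_{\rm low},\delta\in(0,1)$.

### 2.3 The Masked Update

Let $\mu$ be the rollout policy, and write $\mu_t=\mu(y_t|s_t)$ and $\pi_t=\pi(y_t|s_t)$. The advantage estimate is $\hat A_t=R-B_t$. Given $s_t$, the baseline $B_t\in[0,1]$ is independent of the continuation and its reward.

We call a baseline *standard* if it is the leave-one-out group mean or the exact critic $V^\mu(s_t)$. Including the response itself in the group mean only multiplies $\hat A_t$ by a constant. The objective is
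$$
L_\mu(\pi)=\mathbb E_{y\sim\mu}\sum_{t=1}^{|y|}\frac{(\hat A_t)_+\min\{\pi_t,u(\mu_t)\}-(-\hat A_t)_+\max\{\pi_t,l(\mu_t)\}}{\mu_t}. \tag{1}
$$
For the ratio clip, this is the PPO objective. For the binary divergences, its gradient away from the kinks is the masked gradient of DPPO (see also Qi et al., 2026b).

Put $A_a^\pm=\mathbb E[(\pm\hat A_t)_+\mid s_t=s,\,y_t=a]$ and $b_s=\mathbb E[B_t\mid s_t=s]$. Then $A_a^+-A_a^-=Q^\mu(s,a)-b_s$. Hence (1) is the sum over prefixes, weighted by their probability under $\mu$, of $F_s(\pi(\cdot|s))$, where
$$
F_s(q)=\sum_a q_a\big(Q^\mu(s,a)-b_s\big)-\sum_a\Big[A_a^+\big(q_a-u(\mu_a)\big)_++A_a^-\big(l(\mu_a)-q_a\big)_+\Big]. \tag{2}
$$
Here $\mu_a=\mu(a|s)$, and $q$ ranges over distributions on the support of $\mu(\cdot|s)$. We study two updates.

- A **masked update** chooses any maximizer of $F_s$ at each prefix.
- A **constrained update** chooses any maximizer of the first sum in (2), subject to $(\mu_a,q_a)\in K$ for all $a$.

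The two can differ, because a mask does not enforce its constraint (Wang et al., 2019). The word *update* covers both unless we specify one.

## 3 Trust Region Under Verifiable Rewards

We first isolate the property of an update on which our guarantees rest.

**Definition 3.1.** Let $g:[0,1]\to[0,1]$ be nondecreasing with $g(0)=0$. A policy $\pi$ is *$g$-improving* over $\mu$ if
$$
\pi(G|s)\ge g\big(\mu(G|s)\big)
$$
for every prefix $s$ and every set of the form $G=\{a:Q^\mu(s,a)>x\}$.

**Lemma 3.2 (Order Property).** *Every update is $U$-improving over $\mu$.*

Let $\phi:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\phi(0)=0$ and $\phi(1)=1$. We say that $\phi$ *certifies* $g$ if
$$
\int_0^1 g\big(\Pr(Z>x)\big)\,d\phi(x)\ \ge\ \phi(\mathbb EZ) \tag{3}
$$
for every random variable $Z$ with finitely many values in $[0,1]$. We extend $\phi$ by $\phi(x)=x$ outside $[0,1]$.

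**Theorem 3.3 (Horizon-Free Policy Improvement).** *Suppose that $\phi$ certifies $g$. On every task with a reward gap, every policy $\pi$ that is $g$-improving over $\mu$ satisfies*
$$
z(\pi)\ge\phi\big(z(\mu)\big).
$$

Condition (3) concerns one distribution, and the conclusion holds for every horizon and vocabulary. The next lemma supplies the certificates we need. A certificate for $g$ also certifies every larger function.

**Lemma 3.4 (Certificates).** *Let $\sigma$ be the logistic function. Each of the following certifies itself:*

*(a) $p\mapsto p^\gamma$, for $0<\gamma\le1$;*

*(b) $p\mapsto1-(1-p)^\kappa$, for $\kappa\ge1$;*

*(c) $p\mapsto\sigma(\operatorname{logit}p+\tau)$, for $\tau\ge0$.*

*In addition:*

*(d) for $0<c_-<1<c_+$, the function $\min\{1-(1-p)^{c_+},\,p^{c_-}\}$ certifies $\min\{c_+p,\,1-c_-(1-p)\}$.*

Appendix A contains the proofs for this section.

## 4 Sharp Policy Improvement Bounds

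### 4.1 Proximal Policy Optimization

**Theorem 4.1 (Improvement Bound for Ratio Clipping).** *On every task with a reward gap, if $z=z(\mu)\in(0,1)$, then every ratio-clip update satisfies*
$$
z(\pi)\ge\min\big\{1-(1-z)^{1+\epsilon_{\rm high}},\ z^{1-\epsilon_{\rm low}}\big\}. \tag{4}
$$
*For each $z$, the right side equals the infimum of $z(\pi)$ over two-token tasks with a uniformly $\nu$-noisy verifier and rollout policies of score $z$. This equality holds for the constrained update at every $\nu$. It holds for the masked update with a standard baseline when $\nu>\sqrt2-1$.*

For small $z$ the first term is the smaller one. It is the pass@$k$ formula evaluated at $k=1+\epsilon_{\rm high}$. Thus Clip-Higher (Yu et al., 2025) improves the guaranteed growth factor on hard prompts, but the factor stays bounded.

### 4.2 Divergence Proximal Policy Optimization

**Theorem 4.2 (Improvement Bound for DPPO).** *For the binary TV or binary KL trust region, let*
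$$
\gamma=\sup_{0<p<1}\frac{\log U(p)}{\log p}.
$$
*Then $0<\gamma\le1-\alpha$. On every task with a reward gap, if $z=z(\mu)\in(0,1)$, then every update satisfies*
$$
z(\pi)\ge z^\gamma. \tag{5}
$$
*No smaller exponent is valid for either update. For binary TV, $\gamma$ solves $(1-\gamma)\gamma^{\gamma/(1-\gamma)}=\delta$, equality in (5) occurs at every horizon, and also*
$$
1-z(\pi)\le(1-z)^{1/\gamma}. \tag{6}
$$

For binary TV at $\delta=0.2$ we have $0.576<\gamma<0.577$. One exact round therefore lifts a score of $1\%$ above $7\%$, whatever the response length. The guarantee (4) with $(\epsilon_{\rm low},\epsilon_{\rm high})=(0.2,0.28)$ is about $1.28\%$.

The binary divergences are only lower bounds on the full divergences, so they cannot be substituted into a bound that penalizes the full divergence. Theorem 4.2 applies to the binary masks directly. Both theorems are proved in Appendix B.

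## 5 Analysis on Training Stability

We now let the inference engine alter the policy after every update. In round $k$, the trainer computes an update $\pi_{k+1}$ from the rollout policy $\mu_k$. The engine then samples from a perturbation $\mu_{k+1}$ of $\pi_{k+1}$, which an adversary may choose separately at each prefix. The perturbation can also represent a network's error in fitting $\pi_{k+1}$, provided the error bound holds at every prefix.

We address three questions, with proofs in Appendix C.

1. When can mismatch of a fixed size be tolerated at every horizon?
2. How does the tolerance depend on the trust region?
3. How does it depend on the anchor?

### 5.1 A Zero–One Law

A *mismatch profile* is a nondecreasing function $M:[0,1]\to[0,1]$ with $M(p)\le p$. It admits the perturbations satisfying
$$
\mu_{k+1}(E|s)\ge M\big(\pi_{k+1}(E|s)\big)\quad\text{for every prefix }s\text{ and token set }E.
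$$

Training is **stable** if $\mathcal J(\mu_{k+1})\ge\mathcal J(\mu_k)$ for every task with a reward gap, every starting policy, and all updates and admissible perturbations.

Training **collapses** if the following holds for every $\nu\in(0,1/2)$, every $\zeta>0$ and all large $T$. There is a two-token task with a uniformly $\nu$-noisy verifier and a start with $z(\mu_0)\ge1-\zeta$ such that, with a standard baseline, every update has an admissible perturbation with $z(\mu_1)\le\zeta$.

Define the *margin* of a function $g$ by
$$
\Gamma(g)=\inf_{0<p<1}\big[\operatorname{logit}g(p)-\operatorname{logit}p\big].
$$

**Theorem 5.1 (Zero–One Law for Mismatch).** *Fix a trust region and a mismatch profile, and let $\Gamma=\Gamma(M\circ U)$.*

*(i) If $\Gamma\ge0$, training is stable. On every task with a reward gap and $0<z(\mu_0)<1$,*
$$
z(\mu_k)\ge\sigma\big(\operatorname{logit}z(\mu_0)+k\Gamma\big)\qquad(k\ge1).
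$$

*(ii) If $\Gamma<0$, training collapses.*

**Takeaway 1:** For exact updates, mismatch does not accumulate along the response as long as the update outweighs it at every probability level. If this fails at even one level, a long task can turn the local loss into an almost total loss.

### 5.2 The Tolerance of Each Trust Region

Consider three kinds of perturbation $\mu'$ of a policy $\pi$, imposed at every prefix.

- *Logit error:* $\mu'_a\propto\pi_ae^{\xi_a}$ with $\max_a\xi_a-\min_a\xi_a\le\eta$.
- *Deletion:* $\mu'_a\le\pi_a/(1-\eta)$, with $\eta<1$. This includes dropping any tokens of total probability at most $\eta$ and renormalizing.
- *TV error:* $D_{\rm TV}(\mu'\Vert\pi)\le\eta$.

**Corollary 5.2 (Exact Tolerances).** *Training is stable if $\eta$ is at most the entry below, and collapses otherwise. If $\eta$ is strictly below the entry, the bound in Theorem 5.1(i) holds with $\Gamma>0$.*

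| | Ratio clip | Binary TV | Binary KL |
|---|---|---|---|
| Logit error | $\min\{\log(1+\epsilon_{\rm high}),-\log(1-\epsilon_{\rm low})\}$ | $2\log\frac{1+\delta}{1-\delta}$ | $\Gamma(U)$, which is at least $\sqrt{8\delta}$ |
| Deletion | $0$ | $\delta$ | $1-e^{-\delta}$ |
| TV error | $0$ | $0$ | $0$ |

The logit tolerance is about $0.22$ for the clip $(0.2,0.28)$ and about $0.81$ for binary TV at $\delta=0.2$. The last row shows that a small TV divergence between the engines is not enough by itself, since an engine could add probability to a bad token at every step.

Qi et al. (2026a) observe that the engines disagree most, in ratio, on rare tokens. The next model allows the error to grow with rarity.

**Corollary 5.3 (Relative Logit Errors).** *Let $0<\eta<1$, and admit $\mu'_a\propto\pi_ae^{\xi_a}$ with $|\xi_a|\le\eta\log(1/\pi_a)$. Ratio clipping collapses for every such $\eta$, even if the engine always samples from $\mu'_a\propto\pi_a^{1+\eta}$. Binary TV satisfies the conclusions of Theorem 5.1(i) with*
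$$
\Gamma=2(1-\eta)\log\frac{1+\delta}{1-\delta}-2\eta\log\frac{|\mathcal A|}{\delta},
$$
*whenever this number is nonnegative.*

For $\delta=0.2$ and $|\mathcal A|=2\times10^5$, this covers all $\eta\le0.028$.

**Takeaway 2:** Under deletion or relative logit errors, exact binary-TV updates have a positive tolerance that is independent of the horizon. No fixed ratio clip has one.

### 5.3 The Role of the Anchor

The decoupled objective (Hilton et al., 2022) centers the trust region on the trainer's recomputed policy $\pi_k$. In (1) and (2), this replaces the arguments of $u$ and $l$ by probabilities under $\pi_k$. The constrained update changes in the same way. Rollouts still come from $\mu_k$, a perturbation of $\pi_k$.

**Corollary 5.4 (Recomputed Anchor).** *Under logit error $\eta$, training with the recomputed anchor is stable if $2\eta\le\Gamma(U)$, and collapses otherwise. For the rollout anchor, the corresponding condition is $\eta\le\Gamma(U)$.*

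**Takeaway 3:** For exact updates, the rollout anchor keeps the return monotone under twice as much logit error as the recomputed anchor.

## 6 Analysis on Training Efficiency

In this section there is no mismatch, so $\mu_{k+1}$ is an update of $\mu_k$. We write $z_k=z(\mu_k)$. The proofs are in Appendix D.

**Theorem 6.1 (Number of Rounds).** *Let $z_0,\zeta\in(0,1/2]$, and let $n(x)=\lceil\log_{1/\gamma}\log_2(1/x)\rceil$ with $\gamma$ as in Theorem 4.2. On every task with a reward gap:*

*(i) Binary TV and binary KL reach $z_k\ge1/2$ within $n(z_0)$ rounds. Binary TV reaches $z_k\ge1-\zeta$ within $n(z_0)+n(\zeta)$ rounds.*

*(ii) If the verifier is error-free, binary TV reaches $\mathcal J=1$ within $\lceil1/\delta\rceil$ rounds.*

*(iii) The ratio clip reaches $z_k\ge1-\zeta$ within $\lceil\log(1/(z_0\zeta))/\Gamma(U)\rceil$ rounds.*

*Conversely, for every $\nu\in(0,1/2)$ there is a task with $T=1$ and a uniformly $\nu$-noisy verifier on which the ratio clip, with a standard baseline, needs at least $\log(\nu^2/z_0)/\log(1+\epsilon_{\rm high})$ rounds to reach $1/2$.*

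For example, twelve exact rounds of binary TV at $\delta=0.2$ take the score from $10^{-6}$ to at least $1-10^{-6}$.

For a $\nu$-noisy verifier, $z_0>0$ says that the initial acceptance rate exceeds the bound $\nu$ on false positives. The next theorem shows that this threshold is sharp.

**Theorem 6.2 (Below the False-Positive Rate).** *Fix a trust region and $0<\lambda<\nu<1/2$. There is $c>0$ such that, for every $T\ge2$, some two-token task with a $\nu$-noisy verifier and some policy $\mu_0$ have these properties:*

- *$\mu_0$ produces a correct response with probability at least $c$.*
- *$\mathcal J(\mu_0)\ge\nu-\lambda$.*
- *Every sequence of updates has $\mathcal J(\mu_k)<\nu$ for all $k\le T-2$.*

Every trust region has $\Gamma(U)>0$ (Appendix A.1). By Theorem 5.1 with $M(p)=p$, a start at $\nu+\lambda$ needs a number of rounds independent of $T$ to come within any fixed distance of $1-\nu$. A start within $\lambda$ below $\nu$ can need $T-1$ rounds merely to reach $\nu$.

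## 7 Related Work

### 7.1 Connections to Existing Policy Optimization Theory

The usual approach bounds the error of the surrogate (Kakade and Langford, 2002; Schulman et al., 2015). Qi et al. (2026a), Li et al. (2025) and Mao et al. (2026) develop it for LLMs. Those bounds apply to arbitrary pairs of policies and arbitrary bounded rewards. Ours need the order property and a reward gap, and in return they remain informative at a fixed radius.

Bai et al. (2026) analyze a token-level trust region with radius of order $1/T$. Huang et al. (2026) give sample-based guarantees for clipped PPO in a regime where the clip is inactive. Classical rates for exact tabular methods depend on the effective horizon (Bhandari and Russo, 2021). Li et al. (2026) also describe divergence constraints through probability-dependent clipping intervals.

Mroueh (2025) derives a recursion for the success probability of KL-regularized GRPO at the level of whole responses. In a mean-field model, Rad et al. (2026) find a transition where the true-positive and false-positive rates coincide. Our threshold is a different one. It arises because verifier errors can depend on the response, a feature emphasized by Zhu and Kang (2026).

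### 7.2 Connections to Reliability and Imperfect Randomness

For increasing events under product measures, the log-odds inequality behind Lemma 3.4(c) goes back to Moore and Shannon (1956). A power inequality for such events appears in Grimmett (1999, Section 2.5). Theorem 3.3 gives counterparts for arbitrary autoregressive policies and rewards with a gap.

Santha and Vazirani (1986) showed that bounded changes to conditional probabilities can bias any Boolean function by an amount independent of the number of bits. The closest result to (5) is due to Mahloujifar et al. (2019). They construct an attacker who controls each block with probability $p$ and raises an event's probability from $z$ to at least $z^{1-p}$. These works are free to design the attacker. Here the update is prescribed by the PPO or DPPO objective, and the bounds cover every maximizer.

The backward induction in Appendix A.2 follows the Bellman function method (Burkholder, 1984). Parts (a) and (b) of Lemma 3.4 are forms of a classical inequality of Hardy, Littlewood and Pólya (1929).

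### 7.3 Training-inference Mismatch

Qi et al. (2026a) find experimentally that ratios are unreliable on rare tokens and that the rollout anchor is the more stable choice. Sun et al. (2026) relate the first effect to softmax normalization. Section 5 gives worst-case counterparts of both findings for exact updates. It does not model why mismatch grows during training.

## 8 Conclusion

Exact tabular updates with a fixed token-level radius improve a return inside a reward gap by an amount independent of the response length. The optimal guarantee for ratio clipping, the optimal exponent for DPPO and the exact mismatch tolerances all follow from one-token calculations.

The scope of these results is limited in several ways. They count rounds, and give no bound on the batch size needed to approximate an exact update. Function approximation is covered only through errors bounded at every prefix. Random tool or environment outputs are not covered. The collapse statements are worst-case and concern a single round. We also do not know whether the doubly logarithmic round bound is tight for noisy verifiers.

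## Impact Statement

This is a mathematical study of existing training objectives. It introduces no model or dataset.

## A Trust Region Under Verifiable Rewards

### A.1 Properties of the Profile and Proof of Lemma 3.2

Since $K$ is convex, $u$ is concave and $l$ is convex. Since $u(1)=1$ and $l(0)=0$, both are nondecreasing. Also, $u$ is subadditive because $u(0)\ge0$, and $l$ is superadditive because $l(0)=0$.

Thus $U$ is concave and nondecreasing, with $U(1)=1$. The number $d=2U(1/2)-1$ is positive, and concavity gives
$$
U(p)\ge p+\alpha(1-p)\quad\text{and}\quad U(p)\ge p+d\min\{p,1-p\}\qquad(0<p\le1). \tag{7}
$$
For $p\le1/2$, the second bound gives $U(p)\ge(1+d)p$. For $p\ge1/2$, it gives $1-U(p)\le(1-p)/(1+d)$. Hence
$$
\Gamma(U)\ge\log(1+d)>0. \tag{8}
$$

We prove Lemma 3.2 for any anchor $\rho$ with the same support as $\mu$. That is, $u$ and $l$ are evaluated at $\rho_a$, and the claim is
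$$
q(G)\ge U(\rho(G))\quad\text{for }G=\{a:Q^\mu(s,a)>x\}, \tag{9}
$$
where $q=\pi(\cdot|s)$. The lemma is the case $\rho=\mu$.

Discard tokens outside the support. If $G$ or its complement is empty, (9) is immediate.

Otherwise, suppose that $q_a<u(\rho_a)$ for some $a\in G$ and $q_{a'}>l(\rho_{a'})$ for some $a'\notin G$. Move a small amount of probability from $a'$ to $a$. The first sum in (2) strictly increases, no penalty term increases, and a feasible point of the constrained problem stays feasible. This contradicts optimality.

So one of two cases holds. If $q_a\ge u(\rho_a)$ for all $a\in G$, subadditivity gives $q(G)\ge u(\rho(G))$. If $q_a\le l(\rho_a)$ for all $a\notin G$, superadditivity gives $1-q(G)\le l(1-\rho(G))$. Each case implies (9). ∎

### A.2 Proof of Theorem 3.3

Taking $Z$ to be Bernoulli in (3) shows that $g(p)\ge\phi(p)$. Concavity gives $\phi(p)\ge p$.

**Step 1: one prefix.** Fix $s$ and define
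$$
Z(a)=\frac{Q^\mu(s,a)-\nu_0}{\nu_1-\nu_0},\qquad m(x)=\mu(Z>x\,|\,s).
$$
The values of $Z$ may lie outside $[0,1]$. We claim that
$$
\mathbb E_\pi\phi(Z)\ge\phi(\mathbb E_\mu Z), \tag{10}
$$
where the expectations are over the next token.

For every $x$, the hypothesis gives $\pi(Z>x\,|\,s)\ge\phi(m(x))\ge m(x)$. Therefore $\mathbb E_\pi\phi(Z)\ge\mathbb E_\pi Z\ge\mathbb E_\mu Z$. This proves (10) when $\mathbb E_\mu Z\notin(0,1)$.

Now suppose that $\mathbb E_\mu Z\in(0,1)$. Let $\tilde Z$ be $Z$ truncated to $[0,1]$, and let $v=\mathbb E_\mu\tilde Z$. Then $0<v<1$, because $v=0$ would force $\mathbb E_\mu Z\le0$ and $v=1$ would force $\mathbb E_\mu Z\ge1$. By (3),
$$
\mathbb E_\pi\phi(\tilde Z)=\int_0^1\pi(Z>x\,|\,s)\,d\phi(x)\ge\phi(v).
$$

Let $\beta$ be a supergradient of $\phi|_{[0,1]}$ at $v$. Then
$$
\frac{1-\phi(v)}{1-v}\le\beta\le\frac{\phi(v)}v .
$$
By concavity, $\phi(p)\ge\beta p$ for $p\in[0,v]$, and $1-\phi(p)\le\beta(1-p)$ for $p\in[v,1]$. We have $m(x)\le v$ for $x\ge1$, and $m(x)\ge v$ for $x<0$. Consequently,
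$$
\mathbb E_\pi(Z-1)_+\ge\int_1^\infty\phi(m(x))\,dx\ge\beta\,\mathbb E_\mu(Z-1)_+,
$$
$$
\mathbb E_\pi(-Z)_+\le\int_{-\infty}^0\big(1-\phi(m(x))\big)\,dx\le\beta\,\mathbb E_\mu(-Z)_+ .
$$
Since $\phi(Z)=\phi(\tilde Z)+(Z-1)_+-(-Z)_+$, the three estimates combine to give
$$
\mathbb E_\pi\phi(Z)\ge\phi(v)+\beta(\mathbb E_\mu Z-v)\ge\phi(\mathbb E_\mu Z).
$$

**Step 2: backward induction.** Let $z^\mu(s)=(V^\mu(s)-\nu_0)/(\nu_1-\nu_0)$, and define $z^\pi(s)$ likewise. We show that
$$
z^\pi(s)\ge\phi(z^\mu(s))\quad\text{for every }s. \tag{11}
$$
At a leaf the two values agree. The reward gap puts them outside $(0,1)$, where $\phi$ is the identity. At any other prefix, the induction hypothesis and (10) give
$$
z^\pi(s)=\sum_a\pi(a|s)\,z^\pi(sa)\ge\sum_a\pi(a|s)\,\phi(z^\mu(sa))\ge\phi(z^\mu(s)).
$$
The theorem is (11) at the empty prefix. ∎

### A.3 Proof of Lemma 3.4

Write $m(x)=\Pr(Z>x)$. Inequality (3) is immediate if $\mathbb EZ\in\{0,1\}$, so assume $0<\mathbb EZ<1$.

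**(a)** Let $I(x)=\int_0^xm$. Since $m$ is nonincreasing, $I(x)\ge xm(x)$. Thus, almost everywhere,
$$
(I^\gamma)'=\gamma I^{\gamma-1}m\le\gamma x^{\gamma-1}m^\gamma .
$$
Integrating over $[0,1]$ gives (3).

**(b)** The function $\bar m(x)=1-m(1-x)$ is nonincreasing, with integral $1-\mathbb EZ$. With $I(x)=\int_0^x\bar m$, the same argument gives $(I^\kappa)'\ge\kappa x^{\kappa-1}\bar m^\kappa$. The left side of (3) therefore equals
$$
1-\int_0^1\kappa x^{\kappa-1}\bar m(x)^\kappa\,dx\ \ge\ 1-(1-\mathbb EZ)^\kappa .
$$

**(c)** Let $\phi_\tau(p)=\sigma(\operatorname{logit}p+\tau)$. This function is concave for $\tau\ge0$, and $\partial_\tau\phi_\tau=\phi_\tau(1-\phi_\tau)$.

Choose $0=x_0<\dots<x_n=1$ containing all values of $Z$, and put $m_i=\Pr(Z\ge x_i)$. Let $Z_\tau$ take the values $\phi_\tau(x_i)$, with $\Pr(Z_\tau\ge\phi_\tau(x_i))=\phi_\tau(m_i)$. The left side of (3) is
$$
v(\tau)=\sum_{i=1}^n\phi_\tau(m_i)\big(\phi_\tau(x_i)-\phi_\tau(x_{i-1})\big)=\mathbb EZ_\tau\in(0,1).
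$$
Differentiating both factors gives
$$
v'(\tau)=\int_0^1\Pr(Z_\tau>x)\Pr(Z_\tau\le x)\,dx+\mathbb E[Z_\tau(1-Z_\tau)] .
$$
The integral equals $\frac12\mathbb E|Z_\tau-Z_\tau'|$, where $Z'_\tau$ is an independent copy. Since both variables lie in $[0,1]$, this is at least $\operatorname{Var}Z_\tau$. Hence $v'\ge v(1-v)$, which means $(\operatorname{logit}v)'\ge1$. It follows that $v(\tau)\ge\phi_\tau(\mathbb EZ)$.

**(d)** Let $\phi(p)=\min\{1-(1-p)^{c_+},p^{c_-}\}$ and $g(p)=\min\{c_+p,1-c_-(1-p)\}$. The function $\phi$ is concave, and Bernoulli's inequality gives $\phi\le g$.

The branches of $g$ meet at $p_*=(1-c_-)/(c_+-c_-)$. Let $w$ be the smallest $x\in[0,1]$ with $m(x)\le p_*$. Splitting the integral at $w$ shows that the left side of (3) equals
$$
S=\phi(w)+c_+\mathbb E\big(\phi(Z)-\phi(w)\big)_+-c_-\mathbb E\big(\phi(w)-\phi(Z)\big)_+ .
$$
If $w=0$, then $S\ge c_+\mathbb EZ\ge\phi(\mathbb EZ)$. If $w=1$, then $S\ge1-c_-(1-\mathbb EZ)\ge\phi(\mathbb EZ)$.

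Suppose that $0<w<1$. Since $\phi$ lies above its chords on $[0,w]$ and $[w,1]$,
$$
S\ge\phi(w)+\beta_+\mathbb E(Z-w)_+-\beta_-\mathbb E(w-Z)_+,
$$
where
$$
\beta_+=c_+\frac{1-\phi(w)}{1-w},\qquad\beta_-=c_-\frac{\phi(w)}w .
$$
From $\phi\le g$ we obtain $\beta_-\le c_+c_-\le\beta_+$.

If $\phi(w)=1-(1-w)^{c_+}$, then $\beta_+$ is the derivative of this branch at $w$. Otherwise $\phi(w)=w^{c_-}$, and $\beta_-$ is the derivative of that branch. Both branches are concave and dominate $\phi$. So in either case $\phi$ has a supergradient $\beta\in[\beta_-,\beta_+]$ at $w$, and
$$
S\ge\phi(w)+\beta(\mathbb EZ-w)\ge\phi(\mathbb EZ).\qquad∎
$$

## B Proofs of the Sharp Bounds

### B.1 Prefixes with Two Tokens

**Lemma B.1.** *Suppose a prefix offers tokens $1$ and $0$ with values $Q_1>Q_0$, and the anchor gives token $1$ probability $p\in(0,1)$. The constrained update gives this token probability $U(p)$.*

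*Suppose also that the verifier is uniformly $\nu$-noisy with $\nu>0$, and that the baseline is standard. Then every masked update gives it probability $U(p)$ in each of these cases:*

*(a) $Q_1-Q_0<\nu^2$;*

*(b) the trust region is binary TV or binary KL.*

*Proof.* Let $q$ be the new probability. By (9), $q\ge U(p)$. The constraints forbid any larger value, which proves the first claim.

For $q\ge p$, the masked objective (2) is, up to a constant,
$$
(Q_1-Q_0)\,q-A_1^+\big(q-u(p)\big)_+-A_0^-\big(q-1+l(1-p)\big)_+ . \tag{12}
$$
Since $R\in\{0,1\}$ and the baseline lies in $[0,1]$,
$$
A_a^+=Q_a(1-b_s),\qquad A_a^-=(1-Q_a)\,b_s .
$$
Both are at least $\nu^2$, because $Q_a,b_s\in[\nu,1-\nu]$.

Beyond $U(p)$, at least one penalty in (12) is active. In case (a), the slope there is therefore negative. In case (b), symmetry gives $u(p)=1-l(1-p)$, so both penalties are active. The slope is then
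$$
Q_1-Q_0-A_1^+-A_0^-=-A_1^--A_0^+<0.\qquad∎
$$

We use two tasks with a uniformly $\nu$-noisy verifier. In both, $\mu$ emits token $1$ with probability $p\in(0,1)$ at every prefix, and token $1$ is strictly better at every prefix.

- **AND task.** Token $0$ ends the response incorrectly, and $T$ ones form a correct response. The score is $p^T$.
- **OR task.** Token $1$ ends the response correctly, and $T$ zeros form an incorrect response. The score is $1-(1-p)^T$.

Whenever Lemma B.1 applies, the update replaces $p$ by $U(p)$ in these formulas.

### B.2 Proof of Theorem 4.1

Set $c_+=1+\epsilon_{\rm high}$ and $c_-=1-\epsilon_{\rm low}$. Lemma 3.2, Theorem 3.3 and Lemma 3.4(d) give (4).

For sharpness, first take the OR task with $p=1-(1-z)^{1/T}$. For large $T$ the new score is $1-(1-c_+p)^T$, which tends to $1-(1-z)^{c_+}$.

Next take the AND task with $p=z^{1/T}$. For large $T$ the new score is $(1-c_-(1-p))^T$, which tends to $z^{c_-}$.

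If $\nu>\sqrt2-1$, then $Q_1-Q_0\le1-2\nu<\nu^2$ at every prefix. Lemma B.1(a) then gives the same scores for the masked update. ∎

### B.3 Proof of Theorem 4.2

By (7) and the weighted AM–GM inequality,
$$
U(p)\ge(1-\alpha)p+\alpha\ge p^{1-\alpha}\qquad(0<p\le1).
$$
Hence $\gamma\le1-\alpha$. Since $U(p)<1$ for small $p$, we also have $\gamma>0$. By definition $U(p)\ge p^\gamma$, so Lemma 3.2, Theorem 3.3 and Lemma 3.4(a) give (5).

On the AND task with $\nu>0$, Lemma B.1 shows that both updates send $z=p^T$ to
$$
U(p)^T=z^{\log U(p)/\log p}.
$$
Thus no exponent below $\gamma$ is valid.

For binary TV, $\gamma$ is the smallest exponent with $p^\gamma-p\le\delta$ for all $p\in[0,1]$. The maximum of $p^\gamma-p$ is $(1-\gamma)\gamma^{\gamma/(1-\gamma)}$, attained at $p=\gamma^{1/(1-\gamma)}$. This maximum decreases continuously from $1$ to $0$ as $\gamma$ runs over $(0,1)$, which gives the stated equation. The AND task with this $p$ gives equality in (5) for every $T$.

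Finally, apply $q^\gamma\le q+\delta$ with $q=(1-p)^{1/\gamma}$. This yields $U(p)\ge1-(1-p)^{1/\gamma}$, and Lemma 3.4(b) gives (6). ∎

## C Proofs for the Stability Analysis

### C.1 Amplifying a One-Token Loss

**Lemma C.1.** *Let $p,p_1\in(0,1)$ and $0\le p_2<p_1$. Suppose that, at every prefix, the rollout policy gives token $1$ probability $p_1$ and the anchor gives it probability $p$. Suppose that the next perturbation turns probability $U(p)$ for token $1$ into $p_2$.*

*For every $\nu\in(0,1/2)$ there are two-token tasks with a uniformly $\nu$-noisy verifier on which $z(\mu_0)\to1$ and $z(\mu_1)\to0$ as $T\to\infty$. This holds uniformly over all updates with a standard baseline.*

*Proof.* Fix $\bar p\in(p_2,p_1)$. All responses have length $T$, and a response is correct if it contains at least $\bar pT$ ones. The law of large numbers gives $z(\mu_0)\to1$.

Call a prefix *undecided* if it has both correct and incorrect completions. At such a prefix, with $n$ tokens remaining after the next one,
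$$
Q_1-Q_0=(1-2\nu)\Pr\big(\mathrm{Bin}(n,p_1)=j\big)
$$
for some $0\le j\le n$. This difference is positive. It is less than $\nu^2$ once $n\ge n_0$, where $n_0$ depends only on $p_1$ and $\nu$.

By Lemma B.1, the update gives token $1$ probability $U(p)$ at every undecided prefix in the first $T-n_0$ positions. So $\mu_1$ gives it probability $p_2$ there. The policy at decided prefixes does not affect correctness. Therefore
$$
z(\mu_1)\le\Pr\big(\mathrm{Bin}(T-n_0,p_2)\ge\bar pT-n_0\big)\longrightarrow0.\qquad∎
$$

### C.2 Proof of Theorem 5.1

Let $g=M\circ U$. By Lemma 3.2 and the monotonicity of $M$, the policy $\mu_{k+1}$ is $g$-improving over $\mu_k$.

**(i)** Take any finite $\tau\in[0,\Gamma]$, and let $\phi_\tau$ be as in Appendix A.3. Then $g\ge\phi_\tau$ on $(0,1)$. The same holds at $0$, and at $1$ by monotonicity.

Theorem 3.3 and Lemma 3.4(c) give
$$
z(\mu_{k+1})\ge\phi_\tau(z(\mu_k))\ge z(\mu_k).
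$$
The extended function $\phi_\tau$ is nondecreasing, so we may iterate this bound. Taking $\tau=\Gamma$, or letting $\tau\to\infty$ if $\Gamma=\infty$, proves the claim.

**(ii)** There is $p\in(0,1)$ with $g(p)<p$. On two tokens, lowering the probability of token $1$ from $q$ to $M(q)$ is admissible, because the other token only gains probability. Apply Lemma C.1 with $p_1=p$ and $p_2=g(p)$. ∎

### C.3 Proof of Corollary 5.2

The three kinds of perturbation are admitted, respectively, by the profiles
$$
M(p)=\sigma(\operatorname{logit}p-\eta),\qquad M(p)=\frac{(p-\eta)_+}{1-\eta},\qquad M(p)=(p-\eta)_+ .
$$
In each case, the two-token perturbation $q\mapsto M(q)$ used in Appendix C.2 is itself of the stated kind. It therefore suffices to find the sign of $\Gamma(M\circ U)$.

**Logit error.** Here $\Gamma(M\circ U)=\Gamma(U)-\eta$.

For the ratio clip, the odds of $U(p)$ are at least $c_+$ times the odds of $p$ on the first branch, and at least $1/c_-$ times on the second. These factors are approached as $p\to0$ and $p\to1$. So $\Gamma(U)=\min\{\log c_+,-\log c_-\}$.

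For binary TV and $p<1-\delta$, the odds are multiplied by
$$
\frac{(p+\delta)(1-p)}{p(1-\delta-p)}=1+\frac{\delta}{p(1-\delta-p)}.
$$
The minimum is $\big(\frac{1+\delta}{1-\delta}\big)^2$, attained at $p=(1-\delta)/2$. For $p\ge1-\delta$ we have $U(p)=1$.

For binary KL, $\mathrm{kl}(p\Vert U(p))=\delta$ when $0<p<1$. In logit coordinates, $\mathrm{kl}$ is the Bregman divergence of $x\mapsto\log(1+e^x)$, whose second derivative is at most $1/4$. Hence $\delta\le(\operatorname{logit}U(p)-\operatorname{logit}p)^2/8$.

**Deletion.** For $p\in(0,1)$, the inequality $M(U(p))\ge p$ is equivalent to $U(p)\ge p+\eta(1-p)$. By (7), this holds for all such $p$ if $\eta\le\alpha$. It fails for small $p$ if $\eta>\alpha$.

If $\eta<\alpha$, then (7) also gives
$$
1-M(U(p))\le\frac{1-\alpha}{1-\eta}(1-p).
$$
Thus $\Gamma\ge\log\frac{1-\eta}{1-\alpha}>0$.

**TV error.** If $\eta>0$, then $M(U(p))\le(1-\eta)_+<p$ for $p$ close to $1$. If $\eta=0$, the margin is positive by (8). ∎

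### C.4 Proof of Corollary 5.3

On two tokens, sampling from $\mu'_a\propto\pi_a^{1+\eta}$ multiplies the logit by $1+\eta$. For the ratio clip and small $p$,
$$
(1+\eta)\operatorname{logit}U(p)=(1+\eta)\operatorname{logit}(c_+p)<\operatorname{logit}p .
$$
Lemma C.1 with $p_1=p$ gives collapse.

For binary TV, let $E$ be a token set with $\pi(E|s)=q$. The power mean inequality gives
$$
\sum_{a\in E}\pi_a^{1+\eta}\ge|\mathcal A|^{-\eta}q^{1+\eta},\qquad\sum_{a\notin E}\pi_a^{1-\eta}\le|\mathcal A|^{\eta}(1-q)^{1-\eta}.
$$
So the perturbations are admitted by the mismatch profile with $M(0)=0$, $M(1)=1$ and
$$
\operatorname{logit}M(q)=\operatorname{logit}q-\eta\log\frac1{q(1-q)}-2\eta\log|\mathcal A| .
$$

If $U(p)=1$, the gain in log-odds is infinite. Otherwise let $q=p+\delta<1$ and $\Delta=\operatorname{logit}q-\operatorname{logit}p$. We have $q\ge\delta$, $1-p\ge\delta$ and $(1-p)/(1-q)\le e^\Delta$. Therefore
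$$
\log\frac1{q(1-q)}\le\Delta+2\log\frac1\delta .
$$
This gives
$$
\operatorname{logit}M(q)-\operatorname{logit}p\ge(1-\eta)\Delta-2\eta\log\frac{|\mathcal A|}{\delta}.
$$
Since $\Delta\ge2\log\frac{1+\delta}{1-\delta}$, Theorem 5.1(i) applies. ∎

### C.5 Proof of Corollary 5.4

Let $M(p)=\sigma(\operatorname{logit}p-\eta)$. Logit error is symmetric in the two policies and preserves supports. Hence $\pi_k(G|s)\ge M(\mu_k(G|s))$ for every token set $G$.

By (9) with $\rho=\pi_k$, the policy $\mu_{k+1}$ is $(M\circ U\circ M)$-improving over $\mu_k$. This function has margin $\Gamma(U)-2\eta$. If the margin is nonnegative, the argument of Appendix C.2(i) proves stability.

Otherwise choose $p$ with $\operatorname{logit}U(p)-\operatorname{logit}p<2\eta$. Apply Lemma C.1 with
$$
p_1=\sigma(\operatorname{logit}p+\eta),\qquad p_2=\sigma(\operatorname{logit}U(p)-\eta)<p_1 .
$$
For the rollout anchor the margin is $\Gamma(U)-\eta$, as in Appendix C.3. ∎

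## D Proofs for the Efficiency Analysis

### D.1 Proof of Theorem 6.1

By (11) with $\phi$ equal to the identity, no prefix value decreases under an update. In particular, a score that reaches $1$ stays at least $1$.

**(i)** Iterating (5) gives $z_k\ge z_0^{\gamma^k}$, which is at least $1/2$ for $k\ge n(z_0)$. For binary TV, $j$ further rounds give $1-z_{k+j}\le2^{-\gamma^{-j}}$ by (6). This is at most $\zeta$ for $j\ge n(\zeta)$.

**(ii)** Call a prefix *live* if its value is positive. Values never decrease and supports never grow, so the set of live prefixes does not change.

At a live prefix, the tokens leading to live prefixes form the set $\{a:Q^{\mu_k}(s,a)>0\}$, which has positive probability. By Lemma 3.2, this probability grows by at least $\delta$ per round until it equals $1$. After $\lceil1/\delta\rceil$ rounds, the policy therefore reaches only live leaves, all of which have reward $1$.

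**(iii)** Apply Theorem 5.1(i) with $M(p)=p$, and use $\operatorname{logit}(1-\zeta)-\operatorname{logit}z_0\le\log(1/(z_0\zeta))$.

**The lower bound.** Take $T=1$, with one correct token and one incorrect token. The correct token has probability $z_k$. The constrained update gives $z_{k+1}\le c_+z_k$.

For the masked update, suppose that $z_k\le\nu^2$. Then $b_s=\nu+(1-2\nu)z_k\le\nu+\nu^2$. Beyond $u(z_k)$, the slope of (12) is at most
$$
Q_1-Q_0-A_1^+=(1-\nu)b_s-\nu\le-\nu^3<0 .
$$
So $z_{k+1}\le c_+z_k$ in this case too. The first round with $z_k>\nu^2$ therefore has $c_+^kz_0>\nu^2$. Since $\nu^2<1/2$, the claim follows. ∎

### D.2 Proof of Theorem 6.2

**The task.** The internal prefixes form a chain $s_T,\dots,s_1$, with root $s_T$. At $s_h$ there are two tokens.

- *Answer* ends the response incorrectly. The verifier accepts it with probability $e_h=\nu-\lambda/h$.
- *Think* moves to $s_{h-1}$. The leaf $s_0$ is correct and is accepted with probability $1-\nu$.

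All mean rewards are at least $\nu-\lambda$, so every policy has return at least $\nu-\lambda$.

**The initial policy.** Let $\omega=1+d>1$, with $d$ as in (8), and put
$$
\theta_h=e_{h+1}-e_h=\frac{\lambda}{h(h+1)}.
$$
Write $x_h^k$ for the probability of *think* at $s_h$ in round $k$. Choose $x_h^0$ to have odds $\theta_h\omega^{h-1}$. The initial probability of a correct response is
$$
\prod_{h=1}^T\Big(1+\frac{\omega^{1-h}}{\theta_h}\Big)^{-1}\ge\exp\Big(-\frac1\lambda\sum_{h\ge1}h(h+1)\,\omega^{1-h}\Big)=:c>0 .
$$

**The delay.** Write $V_h^k=V^{\mu_k}(s_h)$, so that
$$
V_h^k=e_h+x_h^k\big(V_{h-1}^k-e_h\big). \tag{13}
$$
We claim that $V_{h-1}^k<e_h$ for all $0\le k\le h-2$. For $h=1$ there is nothing to prove.

Suppose the claim holds for some $h<T$. For $k\le h-2$, equation (13) gives $V_h^k\le e_h<e_{h+1}$.

It remains to treat $k=h-1$. In each of the first $h-1$ rounds, *answer* is strictly better at $s_h$. By Lemma 3.2 and (8), each of these rounds divides the odds of *think* by at least $\omega$. The odds of $x_h^{h-1}$ are thus at most $\theta_h$, so $x_h^{h-1}<\theta_h$. Equation (13) now gives
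$$
V_h^{h-1}<e_h+\theta_h=e_{h+1},
$$
which completes the induction.

Taking $h=T$ in the claim and in (13), we obtain $\mathcal J(\mu_k)\le e_T<\nu$ for all $k\le T-2$. ∎
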